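\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{xspace}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\innerProd}[2]{\langle#1,#2\rangle}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\set}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\shor}{\ensuremath{(\textsf{Shor})}\xspace}
\newcommand{\optPersp}{\ensuremath{(\textsf{OptPersp})}\xspace}
\newcommand{\CQI}{\ensuremath{(\textsf{QI})}\xspace}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title[Perspective formulation vs. Shor's SDP in branch-and-cut]{An exponential separation of the optimal perspective formulation and Shor's SDP in branch-and-cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
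The optimal perspective formulation and Shor's SDP are known to be equivalent relaxations of convex quadratic programs with indicator variables. In this paper, we determine how far the equivalence extends to branch-and-cut, with disjunctions on the indicators and linear disjunctive cuts. A bound proved in $k$ steps from Shor's SDP can be proved in fewer than $2^k$ steps from the perspective formulation, and we give instances with linear side constraints that need $2^{k-1}$. We also give instances with $n$ indicators and no side constraints that Shor's SDP solves with at most $2n$ lift-and-project cuts, while the perspective formulation needs $2^{n^{1/6-o(1)}}$ steps to close any fixed fraction of the gap.
\end{abstract}

\maketitle


\section{Introduction}\label{sec:intro}

We study convex quadratic programs in which every continuous variable is switched on or off by an indicator:
\begin{align*}
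\min\;& a'x+b'y+y'Qy\\
\CQI\qquad\text{s.t.}\;& y_i(1-x_i)=0 &\forall i\in[n]\\
& x\in\{0,1\}^n,\; y\in\R^n_+,\;(x,y)\in\set{X}.
\end{align*}
Here $Q$ is positive semidefinite (PSD), and the closed convex set $\set{X}\subseteq\R^{2n}$ describes the side constraints, if there are any.

A standard way to strengthen \CQI is to split a diagonal matrix off $Q$ and to replace the resulting separable terms with their perspective functions \cite{frangioni2006,gunluk2010}. The best bound of this kind is given by a semidefinite program (SDP), the optimal perspective formulation \optPersp of \citet{dong2015}, which linearizes the products $y_iy_j$. Shor's SDP \cite{shor1987}, denoted by \shor, linearizes the products $y_ix_j$ and $x_ix_j$ as well. \citet{han2022} prove that the additional variables do not improve the bound, and they recommend the smaller formulation for this reason. A related equivalence for sparse ridge regression is given in \cite{hou2026}. Stronger bounds can be obtained by convexifying quadratics in a few variables at a time \cite{atamturk2019,han2020}.

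In an exact method, however, the relaxation is also the source of cutting planes, and formulations with the same projection may yield different cuts. \citet{modaresi2015} observe this for conic quadratic sets. \citet{bodur2017} show that every mixed 0--1 linear set has an extended formulation with an integral split closure, although their construction requires an inner description of the relaxation. Exponential lower bounds are known for several kinds of cutting plane and branching proofs \cite{dash2010,dey2023,glaser2024,pudlak1997}. It is also known that proof systems with products of variables can outperform Chv\'atal--Gomory cuts, superpolynomially for a system based on matchings \cite{oliveira2019} and exponentially for other systems \cite{goos2019}. These results compare other formulations or other rules of inference. To our knowledge, \optPersp and \shor have not been compared under a common family of cuts.

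We make this comparison here, allowing arbitrary disjunctions on $x$ for branching and for deriving linear cuts. The equivalence survives branching, but it fails exponentially once cuts are added.
\begin{itemize}[leftmargin=*]
\item A branch-and-cut tree of size $k$ for \shor can be simulated by one of size at most $2^k-1$ for \optPersp (Proposition~\ref{prop:simulation}), and this is tight up to a factor of two. On an instance with $n=k+1$, $Q=I$ and polyhedral $\set{X}$, one round of $k$ lift-and-project cuts makes \shor exact. In contrast, \optPersp needs a tree of size at least $2^{k-1}$, and at least $k$ rounds of split cuts (Theorem~\ref{thm:sharp}).
\item An exponential separation persists without side constraints, and for weak bounds. We give instances with $\set{X}=\R^{2n}$, and with $Q\succ0$ of polynomially bounded condition number, that \shor solves with at most $2n$ lift-and-project cuts (Theorem~\ref{thm:easy}). On these instances \optPersp needs size $2^{n^{1/6-o(1)}}$ to close any fixed fraction of the root gap. This remains true if it is first strengthened with all valid inequalities involving up to $n^{1/6-o(1)}$ of the continuous variables (Theorem~\ref{thm:hard}).
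\end{itemize}

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\innerProd{Q}{Y}=\trace(QY)$. Norms are Euclidean and logarithms are natural. A set of vertices of a graph \emph{covers} a set of edges if it contains an endpoint of each of them.

\section{Optimal perspective formulation vs. Shor's SDP with cuts}\label{sec:sharp}

We begin by recalling the two formulations and defining branch-and-cut trees. We then find the largest possible difference between the formulations in this model.

Both formulations minimize $a'x+b'y+\innerProd{Q}{Y}$ and include the constraints
\begin{equation}\label{eq:common}
0\le x\le 1,\qquad y\ge0,\qquad (x,y)\in\set{X}.
\end{equation}
The feasible set $\set{P}$ of the optimal perspective formulation consists of the points $(x,y,Y)$ that satisfy \eqref{eq:common} and
\[
\optPersp\qquad Y-yy'\succeq0,\qquad y_i^2\le Y_{ii}x_i\quad\forall i\in[n].
\]
The feasible set $\set{S}$ of Shor's SDP consists of the points $(x,y,Y,U,V)$ that satisfy \eqref{eq:common} and
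\[
\shor\qquad
\begin{pmatrix}Y&U\\U'&V\end{pmatrix}-\begin{pmatrix}y\\x\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}'\succeq0,
\quad U_{ii}=y_i,\;\; V_{ii}=x_i\quad\forall i\in[n].
\]

\begin{proposition}[Theorem~1 in \cite{han2022} and its proof]\label{prop:equivalence}
The projection of $\set{S}$ onto the variables $(x,y,Y)$ is $\set{P}$.
\end{proposition}

If a point of $\set{S}$ has $x_j\in\{0,1\}$, then the diagonal entry $V_{jj}-x_j^2$ of the PSD matrix in \shor is zero, and so is its column. Thus, on $\set{S}$,
\begin{equation}\label{eq:exact}
x_j\in\{0,1\}\quad\Longrightarrow\quad U_{ij}=y_ix_j\ \text{ and }\ V_{ij}=x_ix_j\quad\forall i.
\end{equation}
In particular, $x_j=0$ implies $y_j=U_{jj}=0$.

We use the model of branch-and-cut of \citet{basu2020}, with a slightly different measure of size. A \emph{disjunction} is a list of $t\ge2$ closed convex sets $H_1,\dots,H_t\subseteq\R^n$, its \emph{terms}, whose union contains $\{0,1\}^n$. A \emph{cut} for a convex set $\set{C}$ is a linear inequality, in all the variables of the formulation, that is valid for each of the sets $\set{C}\cap\{x\in H_j\}$. It is a \emph{split cut} if the terms are $\pi'x\le\pi_0$ and $\pi'x\ge\pi_0+1$ with $(\pi,\pi_0)\in\Z^{n+1}$. It is a \emph{lift-and-project cut on $x_i$} \cite{balas1993} if the terms are $x_i\le0$ and $x_i\ge1$. Cuts form one \emph{round} if they are all derived from the same set.

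A \emph{tree} for a formulation is a finite rooted tree with a convex set at each node, the set at the root being the feasible set of the formulation. Each internal node, with set $\set{C}$, has a disjunction and is of one of two kinds. A branching node has the $t$ children $\set{C}\cap\{x\in H_j\}$. A cutting node has one child, obtained by adding a cut to $\set{C}$. The tree \emph{proves the bound} $\zeta$ if the objective is at least $\zeta$ on the set at every leaf. Its \emph{size} is the sum of $t-1$ over the internal nodes; for split disjunctions, this is the number of branchings plus the number of cuts. A tree of size $N$ has at most $N+1$ leaves. Note that the same branchings and cuts still prove the bound if the set at the root is replaced with a convex subset.

Every tree for \optPersp can be used for \shor without change. In the other direction, Proposition~\ref{prop:equivalence} gives the following.

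\begin{proposition}\label{prop:simulation}
Suppose that a tree of size $N$ for \shor proves a bound. Then a tree of size at most $2^N-1$ for \optPersp proves the same bound. If the first tree has no cuts, then size $N$ suffices.
\end{proposition}
\begin{proof}
If there are no cuts, each leaf carries a set $\set{S}\cap\{x\in H\}$, whose projection is $\set{P}\cap\{x\in H\}$. Hence the same branchings work for \optPersp.

In general, replace each cutting node with a branching on its disjunction, and attach a copy of the former subtree to each new child. The new children satisfy the cut, so the bound is still proved. By induction the resulting tree has at most $2^N$ leaves: if the disjunction at the root has $t$ terms, then each original subtree has size at most $N-t+1$, and $t\,2^{N-t+1}\le2^N$. Finally, the size of a tree without cuts is its number of leaves minus one.
\end{proof}

We show next that this enumeration cannot be avoided. Let $k\ge1$, index the variables by $0,1,\dots,k$, and put $q_i=2^{i-1}$ for $i\in[k]$ and $\eta=1/(12k\,4^k)$. Consider the instance of \CQI with $n=k+1$ and $Q=I$ given by
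\begin{equation}\label{eq:first}
\begin{gathered}
\min\;\|y\|^2-\frac1\eta\sum_{i\in[k]}q_iy_i,\\
\set{X}=\Big\{(x,y):\ x_0=1,\ \ y_0=\sum_{i\in[k]}q_ix_i,\ \ y_i\le\eta y_0\ \ \forall i\in[k]\Big\}.
\end{gathered}
\end{equation}
The proof of the size bound below uses a midpoint argument of the kind found in \cite{dey2023,hijazi2014}. The bound on the number of rounds follows the induction of \citet{cornuejols2002}.

\begin{theorem}\label{thm:sharp}
Instance \eqref{eq:first} has optimal value $0$, and the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item One round of $k$ lift-and-project cuts proves the bound $0$ for \shor.
\item Every tree for \optPersp that proves a bound greater than $-1/16$ has size at least $2^{k-1}$.
\item After $k-1$ rounds, each adding all split cuts, the value of \optPersp is at most $-1/16$.
\end{enumerate}
\end{theorem}
\begin{proof}
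First we prove (i). For $i\in[k]$, consider the inequality
\begin{equation}\label{eq:firstcut}
2U_{0i}-\sum_{j\in[k]}q_jV_{ji}\ge y_i/\eta.
\end{equation}
By \eqref{eq:exact}, it reads $0\ge0$ if $x_i=0$, and $y_0\ge y_i/\eta$ if $x_i=1$. It is therefore a lift-and-project cut on $x_i$ for $\set{S}$. The matrix with blocks $Y,U,V$ is PSD, so the cuts \eqref{eq:firstcut} imply
\[
\trace(Y)\ge Y_{00}\ge 2\sum_{i\in[k]}q_iU_{0i}-\sum_{i,j\in[k]}q_iq_jV_{ji}\ge\frac1\eta\sum_{i\in[k]}q_iy_i.
\]
This proves the bound $0$, which is attained by $x=(1,0,\dots,0)$ and $y=0$.

We now turn to \optPersp. For $z\in\{0,1\}^k$, let $\xi(z)$ be the point with
\[
x=(1,z),\qquad y=(q'z)\,(1,\eta z),\qquad Y=\diag\Big((q'z)^2-\frac18,\frac1{16k},\dots,\frac1{16k}\Big).
\]
It satisfies \eqref{eq:common} and has objective value $-1/16$. Although $\xi(z)\notin\set{P}$, we claim that
\begin{equation}\label{eq:midpoint}
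\tfrac12\big(\xi(z)+\xi(\bar z)\big)\in\set{P}\qquad\text{whenever } z\ne\bar z.
\end{equation}
Let $(x,y,Y)$ be this midpoint. Since $q'z$ and $q'\bar z$ are distinct integers,
\[
Y_{00}=y_0^2+\tfrac14(q'z-q'\bar z)^2-\tfrac18\ge y_0^2+\tfrac18.
\]
Moreover, $0\le y_0\le2^k-1$ and $0\le y_i\le\eta2^kx_i$ for $i\in[k]$. It follows that $y_i^2\le Y_{ii}x_i$ for $i=0,\dots,k$, and that
\[
\sum_{i=0}^k\frac{y_i^2}{Y_{ii}}\le1-\frac1{8y_0^2+1}+16k^2\eta^24^k\le1-\frac1{8\cdot4^k}+\frac1{9\cdot4^k}<1.
\]
As $Y$ is diagonal and positive definite, the Schur complement gives $Y\succeq yy'$. This proves \eqref{eq:midpoint}.

To prove (ii), take a tree of size $N$ that proves a bound greater than $-1/16$, and send each point $\xi(z)$ down from the root. At a branching node, the point moves to a child whose term contains $(1,z)$. At a cutting node, it moves on if it satisfies the cut. Otherwise it stops, and is assigned to a term of that node containing $(1,z)$. A point that never stops is assigned to the leaf it reaches.

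Two points that reach the same node satisfy all the constraints added on the way. By \eqref{eq:midpoint}, their midpoint belongs to the set at that node. Hence no leaf receives two points, because their midpoint would have value $-1/16$. Likewise, no term of a cutting node receives two points, because their midpoint would lie in that term and violate the cut. Counting leaves and terms, we obtain
\[
2^k\le1+\sum_{\text{branching nodes}}(t-1)+\sum_{\text{cutting nodes}}t\le1+2N,
\]
and therefore $N\ge2^{k-1}$.

Finally, we prove (iii). Let $\set{P}^j$ be the set obtained after $j$ rounds. For a face $G$ of $[0,1]^k$, let $\xi(G)$ be the average of $\xi(z)$ over its vertices. We show by induction that $\xi(G)\in\set{P}^j$ whenever $\dim G\ge j+1$. For $j=0$, this follows from \eqref{eq:midpoint} and convexity.

Suppose that $\dim G\ge j+2$, and consider a split cut for $\set{P}^j$ with vector $\pi$. If $\pi'x$ is an integer at $\xi(G)$, then $\xi(G)\in\set{P}^j$ lies in a term and satisfies the cut. Otherwise $\pi'x\in\Z+\frac12$ at $\xi(G)$, and $\pi_i$ is odd for some coordinate $i$ that is free on $G$. Fixing this coordinate gives two facets $G_0,G_1$ of $G$. The points $\xi(G_0)$ and $\xi(G_1)$ belong to $\set{P}^j$ and have integer $\pi'x$. Thus they satisfy the cut, and so does their midpoint $\xi(G)$. Consequently $\xi(G)\in\set{P}^{j+1}$. Taking $G=[0,1]^k$ yields a point of $\set{P}^{k-1}$ with value $-1/16$.
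\end{proof}

\section{A separation without side constraints}\label{sec:free}

Instance \eqref{eq:first} uses side constraints, and the gap that is shown to be hard to close is exponentially small relative to its coefficients. In this section we remove both features. We first describe the instance and solve it with \shor, and then prove the lower bound for \optPersp.

Let $m\ge2$, and let $\Omega$ and $E$ be the vertex set and the edge set of the complete bipartite graph $K_{m,m}$. We write edges as $e=uv$, with $u$ on the left. The variables are indexed by $\{0\}\cup\Omega\cup E\cup\bar E$, where $\bar E=\{\bar e:e\in E\}$ is a copy of $E$. Thus $n=2m^2+2m+1$. Define the residuals
\[
r_u=y_0+\sum_{e\ni u}y_e-1\quad(u\in\Omega),\qquad
r_e=y_u+y_v-y_e-y_{\bar e}\quad(e=uv\in E).
\]
They can be written as $r=A(y-\hat y)$, where $\hat y$ is the unit vector of index $0$ and $A$ has entries in $\{0,\pm1\}$. The instance has $\set{X}=\R^{2n}$ and the objective
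\begin{equation}\label{eq:second}
f(x,y)=m\,x_0+4\sum_{u\in\Omega}x_u+2m\,\|A(y-\hat y)\|^2+m^{-15}\|y-\hat y\|^2.
\end{equation}
To make the residuals vanish, one either pays for $x_0$ or pays for a set of vertices that covers the support of a fractional perfect matching. The matrix $Q=2mA'A+m^{-15}I$ is positive definite, and its condition number is polynomial in $n$.

We keep the constant term of \eqref{eq:second}, so both formulations minimize the affine function
\[
F(x,y,Y)=f(x,y)+\innerProd{Q}{Y-yy'},
\]
which is nonnegative on $\set{P}$. For a residual $r_j$, with corresponding row $A_j$ of $A$, let $R_j=r_j^2+A_j(Y-yy')A_j'$. This is also an affine function of $(y,Y)$. On $\set{P}$ and $\set{S}$ we have $R_j\ge r_j^2$ and
\begin{equation}\label{eq:objective}
F\ge m\,x_0+4\sum_{u\in\Omega}x_u+2m\sum_{u\in\Omega}R_u+2m\sum_{e\in E}R_e.
\end{equation}

\begin{theorem}\label{thm:easy}
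Instance \eqref{eq:second} has optimal value $m$. At most $2n$ lift-and-project cuts, added in three rounds, prove the bound $m$ for \shor.
\end{theorem}
\begin{proof}
The solution $x=y=\hat y$ has value $m$. The first round consists of the inequalities
\begin{subequations}
\begin{align}
\sum_{e\ni u}U_{eu}&\le2x_u+R_u&&\forall u\in\Omega\label{eq:c1}\\
U_{ev}&\ge0&&\forall e=uv\in E\label{eq:c2}\\
y_u+U_{ev}&\ge y_e-\frac1{4m}-mR_e&&\forall e=uv\in E.\label{eq:c3}
\end{align}
\end{subequations}
We verify them using \eqref{eq:exact}. Inequality \eqref{eq:c1} is a cut on $x_u$: its left-hand side is zero if $x_u=0$, and equals $\sum_{e\ni u}y_e\le1+r_u\le2+r_u^2$ if $x_u=1$. Inequality \eqref{eq:c2} is a cut on $x_v$, because $y_e\ge0$. Inequality \eqref{eq:c3} is also a cut on $x_v$. Indeed, if $x_v=1$, then $U_{ev}=y_e$. If $x_v=0$, then $U_{ev}=y_v=0$ and $y_e-y_u\le-r_e\le1/(4m)+mr_e^2$.

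The second round consists of
\begin{equation}\label{eq:c4}
U_{eu}+U_{ev}\ge y_e-\frac1{4m}-mR_e\qquad\forall e=uv\in E.
\end{equation}
This is a cut on $x_u$. If $x_u=0$, then $U_{eu}=y_u=0$ and it reduces to \eqref{eq:c3}. If $x_u=1$, then $U_{eu}=y_e$ and it follows from \eqref{eq:c2}.

The third round is the single cut $F\ge m$ on $x_0$. If $x_0=1$, it follows from \eqref{eq:objective}. If $x_0=0$, then $y_0=0$, and hence $\sum_{e\ni u}y_e=1+r_u\ge\frac34-R_u$. Summing over the left vertices gives $\sum_ey_e\ge\frac34m-\sum_{u\in\Omega}R_u$. Together with \eqref{eq:c1} and \eqref{eq:c4}, this yields
\[
2\sum_{u\in\Omega}x_u+\sum_{u\in\Omega}R_u\ge\sum_{e=uv}(U_{eu}+U_{ev})\ge\frac m2-\sum_{u\in\Omega}R_u-m\sum_{e\in E}R_e.
\]
Multiplying by two and using \eqref{eq:objective} and $m\ge2$, we find that $F\ge m$. The total number of cuts is $3m^2+2m+1\le2n$.
\end{proof}

The lower bound rests on a combinatorial statement about matchings and covers. We adapt the matching sunflowers of \citet{cavalar2025}, who use them to bound the size of monotone Boolean circuits for perfect matching. Circuit bounds for distinguishing large matchings from small ones are also known; see \cite{andrades2026}. The starting point is the following form of the spread lemma of \citet{alweiss2021}, due to \citet{rao2020}.

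\begin{proposition}[Theorem~3 in \cite{bell2021}]\label{prop:spread}
There is a constant $B\ge1$ with the following property. Let $\nu\ge1$, $0<p,\varepsilon\le\frac12$ and $s\ge Bp^{-1}\log(\nu/\varepsilon)$. Consider a family of at least $s^\nu$ subsets of size $\nu$ of a finite set, such that each nonempty set $C$ lies in at most $s^{\nu-|C|}$ members. If $W$ contains each element independently with probability $p$, then $W$ contains a member of the family with probability greater than $1-\varepsilon$.
\end{proposition}

The result is stated in \cite{bell2021} for $\nu\ge2$; the case $\nu=1$ follows from $(1-p)^s<\exp(-ps)\le\varepsilon$. From now on, $\Pr$ refers to a random set $W\subseteq\Omega$ that contains each vertex independently with probability $p\in(0,\frac12]$. Call a nonempty family of matchings an \emph{$\varepsilon$-sunflower} if some matching $K_0$, its \emph{core}, is properly contained in every member and
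\[
\Pr[\,W\text{ covers }K_0\text{ but no member of the family}\,]\le\varepsilon.
\]
The next lemma is the analogue of \cite[Lemma~2]{cavalar2025} for this distribution, and its proof uses their random coloring.

\begin{lemma}\label{lem:sunflower}
Let $k\ge1$, $0<\varepsilon\le\frac12$ and $s=Bp^{-1}\log(2k/\varepsilon)$. Every family of at least $(3ks^2)^k$ matchings with $k$ edges each contains an $\varepsilon$-sunflower.
\end{lemma}
\begin{proof}
Color the vertices independently and uniformly with $k$ colors. Call a member \emph{aligned} if its edges are monochromatic and have distinct colors. This happens with probability $k!/k^{2k}\ge(3k)^{-k}$, so we can fix a coloring with at least $s^{2k}$ aligned members. An aligned member $K$ is determined by its vertex set $\Omega(K)$.

Consider the sets $C\subseteq\Omega$ with $|C|<2k$ that lie in $\Omega(K)$ for at least $s^{2k-|C|}$ aligned members $K$. The empty set is one of them. Choose an inclusion-maximal such $C$, and let $\set{G}$ be the family of aligned members with $C\subseteq\Omega(K)$. By maximality, the sets $\Omega(K)\setminus C$, $K\in\set{G}$, satisfy the assumptions of Proposition~\ref{prop:spread} with $\nu=2k-|C|$. Hence $W$ contains one of them with probability greater than $1-\varepsilon$.

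Let $K_0$ consist of the pairs of vertices of $C$ that have the same color. For every $K\in\set{G}$, these are exactly the edges of $K$ with both endpoints in $C$, and $K_0\ne K$ because $|C|<2k$. If $W$ covers $K_0$ and contains $\Omega(K)\setminus C$, then it covers $K$. Thus $\set{G}$ is an $\varepsilon$-sunflower with core $K_0$.
\end{proof}

Let $\set{M}$ be the set of perfect matchings of $K_{m,m}$. As in \cite{garg2020}, a \emph{triangle} is a set of the form
\[
\Theta=\{(M,W)\in\set{M}\times2^\Omega:\ \beta(W)<\alpha(M)\},
\]
where $\alpha$ and $\beta$ are arbitrary real functions. Restricting $W$ to a subfamily of $2^\Omega$ gives another triangle, since $\beta$ can be raised outside that subfamily. We call $\Theta$ \emph{$\ell$-local} if there is a set $J$ of at most $\ell$ edges such that $W$ does not cover $M\cap J$ for any $(M,W)\in\Theta$. The next proof is an instance of the approximation method for real-valued monotone computations \cite{haken1999,pudlak1997}.

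\begin{lemma}\label{lem:triangles}
There is a constant $c_0>0$ such that the following holds for every integer $\ell$ with $1\le\ell\le c_0(p^2m/\log^2m)^{1/3}$. Let $\Theta_1,\dots,\Theta_T$ be triangles, each of which is $\ell$-local or is contained in the union of two earlier ones. If $\Theta_T=\set{M}\times\set{W}$ and $\Pr[W\in\set{W}]>4^{-\ell}$, then $T>4^\ell$.
\end{lemma}
\begin{proof}
Let $\set{K}$ be the set of matchings with at most $2\ell$ edges, including the empty one, and let $\varepsilon=16^{-\ell}/|\set{K}|$. Since $|\set{K}|\le(m^2+1)^{2\ell}$, we have $\log(4\ell/\varepsilon)=O(\ell\log m)$. For small enough $c_0$, it follows that $2\ell\le m/2$ and that $3ks^2\le m/8$ in Lemma~\ref{lem:sunflower} for every $k\in[2\ell]$. A given matching with $k$ edges lies in a fraction $(m-k)!/m!\le(2/m)^k$ of the perfect matchings. Consequently, for $k\in[2\ell]$:
\begin{itemize}
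\item[$(*)$] If a family of matchings with $k$ edges contains no $\varepsilon$-sunflower, then at most a fraction $4^{-k}$ of the perfect matchings contain one of its members.
\end{itemize}

Suppose that $T\le4^\ell$. We process the triangles in order, discarding some matchings $M\in\set{M}$ and some sets $W$ along the way. Call $K\subseteq M$ a \emph{witness} for $M$ and $\Theta_j$ if $(M,W)\notin\Theta_j$ for every remaining $W$ that covers $K$. Discarding more sets $W$ preserves witnesses. We maintain the property that, after step $j$, every remaining $M$ has a witness with at most $\ell$ edges for each of $\Theta_1,\dots,\Theta_j$.

At the start of step $j$, every remaining $M$ has a witness $K_M\in\set{K}$ for $\Theta_j$. If $\Theta_j$ is local, take $M\cap J$; otherwise take the union of two earlier witnesses. Let $\alpha$ and $\beta$ define $\Theta_j$. Start with $\set{F}=\emptyset$, and treat the remaining matchings $M$ in order of nonincreasing $\alpha(M)$ as follows.
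\begin{enumerate}[label=(\alph*)]
\item Add $K_M$ to $\set{F}$.
\item While there is $K\in\set{K}\setminus\set{F}$ for which the event ``$W$ covers $K$ but no member of $\set{F}$'' has probability at most $\varepsilon$, discard all sets $W$ in this event and add $K$ to $\set{F}$.
\item Among the members of $\set{F}$ contained in $M$, let $K_M^*$ be one with the fewest edges.
\end{enumerate}
While $M$ is being treated, every remaining $W$ that covers a member of $\set{F}$ satisfies $\beta(W)\ge\alpha(M)$. Indeed, (a) preserves this property because $K_M$ is a witness, (b) preserves it because a remaining set that covers $K$ also covers an older member, and $\alpha$ does not increase when we pass to the next matching. Therefore $K_M^*$ is a witness. Each $K\in\set{K}$ enters $\set{F}$ at most once, so the sets $W$ discarded in step $j$ have total probability at most $\varepsilon|\set{K}|=16^{-\ell}$.

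We claim that the matchings $K_M^*$ of this step include no $\varepsilon$-sunflower. Suppose that $\set{G}$ is one, with core $K_0$, and let $M$ be the last matching treated with $K_M^*\in\set{G}$. When (b) ends for $M$, we have $\set{G}\subseteq\set{F}$, and hence $K_0\in\set{F}$. Since $K_0\subsetneq K_M^*\subseteq M$, this contradicts (c). By $(*)$, the matchings $M$ with $|K_M^*|=k$ thus form at most a fraction $4^{-k}$ of $\set{M}$, for each $k\in[2\ell]$. We finish step $j$ by discarding those with $|K_M^*|>\ell$, which form less than a fraction $4^{-\ell}/3$ of $\set{M}$.

Before step $T$, less than a third of $\set{M}$ has been discarded. In step $T$, the matchings with $K_M^*\ne\emptyset$ also form less than a third of $\set{M}$. Hence the empty matching is a witness for some $M$ and $\Theta_T$. Every $W$ covers the empty matching, so all of $\set{W}$ has been discarded. It follows that $\Pr[W\in\set{W}]\le T\,16^{-\ell}\le4^{-\ell}$, a contradiction.
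\end{proof}

We prove the lower bound for a strengthening of \optPersp. Call a linear inequality in $(x,y,Y)$ \emph{$\ell$-local} if it holds at $(x,y,yy')$ for every feasible solution $(x,y)$ of instance \eqref{eq:second}, and if there is a set $J$ of at most $\ell$ indices such that it involves only $x$ and the entries $y_i,Y_{ij}$ with $i,j\in J$. Let $\set{P}_\ell$ be the set of points of $\set{P}$ that satisfy all $\ell$-local inequalities. For $\ell\ge2$, these include $Y_{ij}\ge0$ and the inequalities obtained by convexifying any quadratic in at most $\ell$ continuous variables, such as the $2\times2$ convexifications of \cite{han2020} and the rank-one convexifications of \cite{atamturk2019} on supports of size at most $\ell$.

\begin{theorem}\label{thm:hard}
There are constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0<\delta\le1$, and let $\ell$ be an integer with
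\[
1\le\ell\le c\left(\frac{\delta^2m}{\log^2m}\right)^{1/3}.
\]
For instance \eqref{eq:second}, every tree with root $\set{P}$ or $\set{P}_\ell$ that proves the bound $\delta m$ has size at least $4^\ell/(4n^2)-1$.
\end{theorem}
\begin{proof}
As $\set{P}_\ell\subseteq\set{P}$, it suffices to consider $\set{P}_\ell$. Put $p=\delta/20$ and $c=\min\{1,c_0/8\}$, so that Lemma~\ref{lem:triangles} applies. Since $\ell\ge1$, we have $\delta m\ge\sqrt m\log m>5$ for large $m$.

First we construct a test point $\xi(M,W)=(x,y,Y)$ for each $M\in\set{M}$ and $W\subseteq\Omega$. Let $g\in\R^n$ have $g_e=1$ and $g_{\bar e}=-1$ for $e\in M$, and zeros elsewhere. For $u\in\Omega$, let $w^u$ be the incidence vector of $\{u\}\cup\{\bar e:e\ni u\}$, and write $w^W=\sum_{u\in W}w^u$. Then
\begin{equation}\label{eq:kernel}
Ag=A\hat y\qquad\text{and}\qquad Aw^u=0\quad\forall u\in\Omega.
\end{equation}
Let $h=m^{-3}\mathbf{1}_E+m^6w^\Omega$, where $\mathbf{1}_E$ is the incidence vector of $E$. We take $x=x(W)$ to be the incidence vector of $W\cup E\cup\bar E$, and we set
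\[
y=g+w^W,\qquad Y=(1+m^{-8})gg'+2m(1+m^8)\sum_{u\in\Omega}w^u(w^u)'+hh'.
\]
We verify four properties of these points.
\begin{enumerate}[label=(P\arabic*)]
\item For every affine function $\phi$, the pairs with $\phi(\xi(M,W))<0$ form a triangle.
\item The test points satisfy all constraints of $\set{P}$, except possibly $y\ge0$.
\item If $\phi\ge0$ is an $\ell$-local inequality, then the triangle in (P1) is $\ell$-local.
\item $F(\xi(M,W))\le4|W|+1$.
\end{enumerate}
Property (P1) holds because $\xi(M,W)$ is the sum of a function of $M$ and a function of $W$.

For (P2), the Cauchy--Schwarz inequality gives
\[
yy'\preceq(1+m^{-8})gg'+(1+m^8)w^W(w^W)',\qquad w^W(w^W)'\preceq2m\sum_{u\in\Omega}w^u(w^u)'.
\]
Hence $\Delta:=Y-yy'-hh'$ is PSD, and so is $Y-yy'$. The inequality $y_i^2\le Y_{ii}x_i$ follows when $x_i=1$. When $x_i=0$, it holds because $y_i=0$.

For (P3), we show that $Y-yy'$ is a sum of outer products of nonnegative vectors. We have $\Delta_{00}=0$ and $\sum_{e\in E}\Delta_{ee}=m^{-7}$. For $i\in\Omega\cup\bar E$, we have $\Delta_{ii}\le10m^9$ and $h_i\ge m^6$. Therefore, for $m\ge31$,
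\[
\sum_{i\ne0}\frac{\Delta_{ii}}{h_i^2}\le\frac1m+3m^2\,\frac{10m^9}{m^{12}}\le1.
\]
Write $\Delta=\sum_jz^j(z^j)'$, where necessarily $z^j_0=0$, and let $\tau_j=\big(\sum_{i\ne0}(z^j_i/h_i)^2\big)^{1/2}$. Then $\sum_j\tau_j^2\le1$, the vectors $\tau_jh\pm z^j$ are nonnegative, and
\[
Y-yy'=\Big(1-\sum_j\tau_j^2\Big)hh'+\frac12\sum_j\sum_{\sigma=\pm1}(\tau_jh+\sigma z^j)(\tau_jh+\sigma z^j)'.
\]
Now let $\phi\ge0$ be $\ell$-local, with index set $J$, and let $\Gamma$ be its matrix of coefficients on $Y$. Setting all indicators to one and scaling the continuous variables shows that $z'\Gamma z\ge0$ for every $z\ge0$. Thus $\phi(x,y,Y)\ge\phi(x,y,yy')$ at every test point. The only negative entries of $y$ are the entries $y_{\bar e}$ for which $e\in M$ and $W$ does not cover $e$. If none of them has its index in $J$, then replacing $y$ with its positive part leaves $\phi(x,y,yy')$ unchanged and makes $(x,y)$ feasible, so that $\phi(x,y,yy')\ge0$. This proves (P3), with the edge set $\{e:\bar e\in J\}$.

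For (P4), note that $A(y-\hat y)=0$ by \eqref{eq:kernel}, and that $y_0=0$. Consequently,
\[
F(\xi(M,W))=4|W|+2m\big(m^{-8}\|A\hat y\|^2+m^{-6}\|A\mathbf{1}_E\|^2\big)+m^{-15}\big(\trace(Y)+1\big).
\]
Here $\|A\hat y\|^2=2m$, $\|A\mathbf{1}_E\|^2=2m^3+m^2$ and $\trace(Y)=O(m^{14})$. The right-hand side is $4|W|+O(1/m)$, and (P4) holds for large $m$.

Next, consider a tree of size $N$ with root $\set{P}_\ell$ that proves the bound $\delta m$. By Markov's inequality, $\Pr[\,|W|\le4pm\,]\ge\frac12$. Send each $W$ with $|W|\le4pm$ to a leaf, choosing at every branching node a term that contains $x(W)$. Some leaf receives a family $\set{W}$ with
\begin{equation}\label{eq:leaf}
\Pr[W\in\set{W}]\ge\frac1{2(N+1)}.
\end{equation}
Let $\phi_1\ge0,\dots,\phi_{L-1}\ge0$ be the cuts on the path to this leaf, in order. Put $\phi_L=F-\delta m$, and regard $\phi_L\ge0$ as a last cut, derived at the leaf from the single term $\R^n$. These $L$ cuts have at most $2N+1$ terms in total. For an affine function $\phi$, define the triangle
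\[
\Theta(\phi)=\{(M,W)\in\set{M}\times\set{W}:\ \phi(\xi(M,W))<0\}.
\]
Since $16pm+1<\delta m$, property (P4) gives $\Theta(\phi_L)=\set{M}\times\set{W}$.

We now build a sequence of triangles as in Lemma~\ref{lem:triangles}, starting with the empty triangle, which is local. Suppose that the sequence already contains $\Theta(\phi_1),\dots,\Theta(\phi_{j-1})$, and let $H_1,\dots,H_t$ be the terms from which $\phi_j$ is derived. For $i=1,\dots,t$ in turn, consider
\[
\Lambda_i=\{(M,W)\in\Theta(\phi_j):\ x(W)\in H_i\}.
\]
If $\Lambda_i$ is empty, we skip it. Otherwise, let $\set{D}$ be the convex hull of the test points of $\Lambda_i$. Every point of $\set{D}$ satisfies the branching constraints on the path, the constraint $x\in H_i$ and, by (P2), all constraints of $\set{P}$ other than $y\ge0$. It also has $\phi_j<0$. Since the cut is valid and the inequalities $y\ge0$ are local, every point of $\set{D}$ must violate an $\ell$-local inequality or an earlier cut.

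The set $\set{D}$ is compact and convex, and it lies in a space of dimension $2n+n(n+1)/2<n^2$. By Helly's theorem, there are $\mu\le n^2$ of these inequalities, say $\psi_1\ge0,\dots,\psi_\mu\ge0$, with no common solution in $\set{D}$. Separating the image of $\set{D}$ under $(\psi_1,\dots,\psi_\mu)$ from the nonnegative orthant gives multipliers $\lambda\ge0$ such that $\psi=\lambda_1\psi_1+\dots+\lambda_\mu\psi_\mu$ is negative on $\set{D}$. Thus $\Lambda_i\subseteq\Theta(\psi)$. After dropping the inequalities with zero multipliers, we append the following triangles to the sequence.
\begin{itemize}[leftmargin=*]
\item The triangles of the local inequalities among $\psi_1,\dots,\psi_\mu$. They are $\ell$-local by (P3).
\item The triangles of the partial sums of $\psi$ with at least two summands. Each is contained in the union of the triangles of the previous partial sum and of the new summand.
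\item The set $\Lambda_1\cup\dots\cup\Lambda_i$. It is a triangle, being obtained from $\Theta(\phi_j)$ by restricting $W$. It is contained in the union of $\Lambda_1\cup\dots\cup\Lambda_{i-1}$ and $\Theta(\psi)$.
\end{itemize}
This adds at most $2n^2$ triangles per term, and after the last term the sequence contains $\Lambda_1\cup\dots\cup\Lambda_t=\Theta(\phi_j)$.

The complete sequence ends with $\set{M}\times\set{W}$ and has length
\[
T\le1+2n^2(2N+1)\le4n^2(N+1).
\]
If $4n^2(N+1)<4^\ell$, then $T<4^\ell$, while $\Pr[W\in\set{W}]>4^{-\ell}$ by \eqref{eq:leaf}. This contradicts Lemma~\ref{lem:triangles}, and the theorem follows.
\end{proof}

The root bound of instance \eqref{eq:second} is nonnegative and its optimal value is $m$, so a tree that closes a fraction $\delta$ of the root gap proves the bound $\delta m$. Since $m=\Theta(\sqrt n)$, Theorem~\ref{thm:hard} shows that such a tree has size at least $2^{n^{1/6-o(1)}}$ for every fixed $\delta>0$. Even for $\delta=n^{-\gamma}$, with $0<\gamma<1/4$ fixed, its size is at least $2^{n^{(1-4\gamma)/6-o(1)}}$.

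The size bounds of Theorems~\ref{thm:sharp} and~\ref{thm:hard} also hold for the conic quadratic perspective formulation with any fixed $d\ge0$ such that $Q-\diag(d)\succeq0$. This includes the optimal $d^*$ suggested in \cite{han2022} for the mixed-integer problem. Indeed, write that formulation with epigraph variables $\theta_i\ge y_i^2/x_i$ and $\bar\theta\ge y'(Q-\diag(d))y$. The linear substitution $\theta_i=Y_{ii}$, $\bar\theta=\innerProd{Q-\diag(d)}{Y}$ maps $\set{P}$ into its feasible set and preserves $x$ and the objective. It therefore turns any tree for that formulation into a tree of the same size for \optPersp.

\section{Conclusion}

The products $y_ix_j$ and $x_ix_j$ in Shor's SDP add nothing to the optimal perspective bound, at the root or after any branching on the indicators. With linear disjunctive cuts, however, they can reduce the size of an optimality proof from at least $2^{k-1}$ to $k$, which is the largest possible reduction up to a factor of two. An exponential reduction remains possible without side constraints, even against the perspective formulation strengthened by all convexifications of small support. These results concern the existence of short proofs in the worst case, and do not say how to select the cuts in practice. The instances of Section~\ref{sec:free} have a condition number that grows polynomially with $n$. We leave open whether an exponential separation is possible when there are no side constraints and the condition number is bounded.

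\linespread{1.0}

\end{document}
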